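\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\QQ}{\mathbf{Q}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbb{I}}
\DeclareMathOperator{\med}{med}

\title{The place of the informed player\\ in a best choice game with a priority queue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A queue of buyers inspects $N$ objects with independent uniform values, and each buyer wants the best one. Every object that is the best so far is offered along the queue, without recall. A buyer sees only the decisions of those ahead of him. There are $k$ buyers who observe relative ranks and one who observes the values. Where should the informed buyer stand if the best object is to be lost as rarely as possible? For large $k$ and $N\ge e^k$ we find the probability of loss in every Nash equilibrium, up to a factor polynomial in $k$. At either end of the queue the informed buyer leaves its exponential rate at $1/e$, the rate without him. The best place is behind the fraction $e^{-W(1/e)}\approx0.757$ of the queue, where the rate is $2W(1/e)\approx0.557$ and $W$ is Lambert's function. The solution extends to any fixed number of informed buyers who stand together. If each value is published after the decisions on it and $N\ge e^{3k}$, one optimally placed informed buyer brings the probability of loss down to $\exp(-(1+o(1))k\log\log k)$.
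\end{abstract}

\section{Introduction.}
The best choice problem has two classical forms (see Ferguson \cite{Fer} for its history). In one the observer sees only relative ranks. In the other he sees values drawn from a known distribution. Gilbert and Mosteller \cite{GM} treated both, and also allowed several choices. Skarupski and Szajowski \cite{SS} let one observer of each kind compete for the same sequence, with a priority rule to settle conflicts, and studied how priority affects their strategies and payoffs. We take the point of view of whoever assigns the priorities. When there are many players, which priority should the informed one receive so that somebody gets the best object?

\subsection{Market motivation.}
An agency passes offers along a list of clients. Most clients can only compare an offer with the earlier ones, but one of them is able to appraise it. Each client acts for himself, while the agency does not want the best offer to be turned down by everybody.

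An expert at the head of the list can afford to be selective, so his refusal says little. An expert far down the list has poor prospects and takes almost anything that could be the best. His refusal is then strong evidence against the offer, and the clients behind him can save their choices for later. Thus he needs many clients ahead of him to make his refusals informative, and many behind him to make use of them. We find the balance between these two needs.

\subsection{Earlier games with priority.}
Stopping games with many players and random priority were formulated by Ramsey and Szajowski \cite{RS}. Karlin and Lei \cite{KL} solved the best choice game with a fixed priority order in which everybody observes ranks. Its thresholds are those of the multiple choice problem studied in \cite{GM} and by Matsui and Ano \cite{MA}. For players who all observe values, Ezra, Feldman and Kupfer \cite{EFK} showed that the equilibrium reproduces the choices of one optimal decision maker. In these models the players have the same information, so reordering them changes nothing. Ramsey \cite{Ram} studied two rank observers, the second of whom is less well informed. Learning from refusals in a queue, for a single object, is studied by Ashlagi et al.\ \cite{AKKM}.

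For one decision maker with $k$ choices, exponentially small bounds on the loss appear in \cite{EFN}. Har-Peled, Harb and Livanos \cite{HHL} obtained the rate $1/e$ in a related model with non-identical distributions, and a superexponential bound for i.i.d.\ values. We therefore regard the rate $1/e$ for uninformed players as a benchmark, although we prove the form of it that we need. We are not aware of earlier results on the loss in a long queue containing both kinds of players.

\subsection{Formulation of the problem and the answer.}
Let $X_1,\dots,X_N$ be independent and uniform on $[0,1]$, and let $T$ be the index of the largest. Object $n$ is a \emph{candidate} if $X_n=\max\{X_1,\dots,X_n\}$. The queue consists of $j\ge0$ \emph{seniors}, then $m\ge1$ \emph{insiders}, then $f\ge0$ \emph{juniors}. We write $k=j+f$. The rules are as follows.
\begin{enumerate}
\item Everybody observes the relative ranks. The insiders also observe the values.
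\item Each candidate is offered to the active players in the order of the queue. The first to accept it receives it and becomes inactive. Other objects cannot be the best and are not offered.
\item A player sees all decisions of the players ahead of him, including those on the current object. He sees no decisions of the players behind him.
\item Players may randomize privately. Each maximizes his probability of receiving object $T$.
\end{enumerate}
The two kinds of information are those of \cite{SS}. In contrast with that paper, the priority is fixed, observation goes one way, and a player counts only his own success. Nobody is affected by the players behind him. Hence a Nash equilibrium exists: it is obtained by solving one optimal stopping problem after another along the queue.

Let $F$ be the \emph{probability of loss}, that is, the probability that nobody receives object $T$. Let $\theta>e$ be the root of
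\begin{equation}\label{theta}
\theta\log(\theta/e)=m ,
\end{equation}
and put
\begin{equation}\label{Phi}
\Phi=\frac ke+\Big(m+1-\frac\theta e\Big)\min\Big\{\frac je,\ \frac f{\theta-e}\Big\}.
\end{equation}
Theorem~\ref{main} states that, for fixed $m$, large $k$ and $N\ge e^k$, every equilibrium satisfies
\[
\log(1/F)=\Phi+O(\log k).
\]
Corollary~\ref{best} gives the best place for the insiders. Theorem~\ref{publ} shows that, with one suitably placed insider and $N\ge e^{3k}$, publishing past values changes the order of $\log(1/F)$ from $k$ to $k\log\log k$. Each statement below is placed after the argument that proves it.

Throughout, $m$ is fixed, $k$ is sufficiently large and $N\ge e^k$. All constants depend on $m$ only. We write $A\lesssim A'$ if $A\le k^CA'$ for some constant $C$. The \emph{depth} and the \emph{score} of object $n$ are
\[
\ell_n=\log(N/n),\qquad y_n=-N\log X_n .
\]
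Depth decreases with time, and good objects have small scores. The scores are independent exponential variables with mean $N$. Thus $y_T$ is standard exponential and independent of $T$. Given $(T,y_T)$, the other scores exceed $y_T$ by independent exponential variables with mean $N$.

\section{Equilibrium strategies.}
\subsection{Players with common information.}
Call each of the three groups a \emph{block}. Fix a block and the strategies of the players ahead of it. A candidate \emph{reaches} the block if none of those players takes it. Let $\G_n$ be generated by the block's observations of the objects and by the decisions made ahead of it, up to and including time $n$. The reward for taking object $n$ is
\[
Z_n=\PP(T=n\text{ and object $n$ reaches the block}\mid\G_n).
\]
Let $V_r(n)$ be the largest conditional expected sum of at most $r$ rewards chosen after time $n$. Put $\Delta_r=V_r-V_{r-1}$ and $\Delta_0=\infty$. The Bellman equation is
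\[
V_r(n-1)=\EE\big[V_{r-1}(n)+\max\{Z_n,\Delta_r(n)\}\mid\G_{n-1}\big].
\]
Taking differences and using backward induction, we get $\Delta_r\le\Delta_{r-1}$ and
\begin{equation}\label{median}
\Delta_r(n-1)=\EE\big[\med\{\Delta_r(n),Z_n,\Delta_{r-1}(n)\}\mid\G_{n-1}\big],\qquad \Delta_r(N)=0,
\end{equation}
where $\med$ is the median. This is the recursion of sequential assignment \cite{DLR,Ken}. Its connection with equilibrium, which we now derive in our setting, is the one found in \cite{KL,EFK}.

We claim that in equilibrium the $r$th active member of the block accepts an offer if $Z_n>\Delta_r(n)$ and refuses it if $Z_n<\Delta_r(n)$, almost surely. Suppose that this holds for the members ahead of a given player. Their decisions depend on the common observations and on independent randomization, so they tell him nothing more about the objects. We check by backward induction that his optimal continuation payoff in place $r$ is $\Delta_r(n)$. If one of them takes object $n$, then $Z_n\ge\Delta_{r-1}(n)$, and he moves up and gets $\Delta_{r-1}(n)$. Otherwise $Z_n\le\Delta_{r-1}(n)$, and he gets $\max\{Z_n,\Delta_r(n)\}$. In both cases this is the median in \eqref{median}. He cannot influence those ahead of him, so in equilibrium he acts optimally in this stopping problem. The claim follows, and the payoffs of a block of $r$ players add up to $V_r(0)$.

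We also need two bounds on $\Delta_r$. The median in \eqref{median} is always at least $\Delta_r(n)$, and it is at least $\min\{\varepsilon,\Delta_{r-1}(n)\}$ when $Z_n\ge\varepsilon$. Backward induction gives \eqref{low} below. Next, $V_r(n)$ is at most the conditional probability that the best object reaches the block after time $n$. Also $V_{r-1}(n)$ is at least the reward for taking the next $r-1$ candidates that reach it. Subtraction gives \eqref{up}.

\begin{lemma}\label{block}
In every equilibrium, almost surely, a block with $r\ge1$ active members takes a candidate that reaches it if $Z_n>\Delta_r(n)$ and refuses it if $Z_n<\Delta_r(n)$. Given the strategies ahead of it, the block maximizes its total probability of success. For every $r\ge1$ and $\varepsilon>0$,
\begin{align}
\Delta_r(n)&\ge\varepsilon\,\PP(Z_{n'}\ge\varepsilon\text{ for at least $r$ indices }n'>n\mid\G_n),\label{low}\\
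\Delta_r(n)&\le\PP(\text{at least $r$ candidates reach the block after time }n\mid\G_n).\label{up}
\end{align}
\end{lemma}

\subsection{Counting the candidates.}
The relative ranks are independent, and object $n$ is a candidate with probability $1/n$ (see \cite{ABN} for this and the other standard facts on records). Let $R[x,x')$ be the number of candidates with depth in $[x,x')$. The sum of $1/n$ over the indices with such depths, omitting the earliest, is at most $x'-x$. Hence
\begin{equation}\label{mgf}
\EE z^{R[x,x')}\le z\,e^{(z-1)(x'-x)},\qquad z\ge1 .
\end{equation}

For lower bounds we use a change of measure. Fix $0\le a\le b\le c\le k/2$ and a set $B$ of indices with $\sum_{n\in B}1/n=O(k^{-4})$. Call a path \emph{regular} if it has no candidate in $B$ and
\begin{equation}\label{regular}
R[a,b)\ge\theta(b-a)-2,\qquad R[b,x)\ge e(x-b)-3\quad\text{for all }x\in[b,c].
\end{equation}
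Let $\Pi$ be a Poisson process of rate one on $(0,\infty)$. We may generate the candidates by declaring $n$ a candidate when $\Pi$ meets the cell $(\ell_n,\ell_{n-1}]$, where $\ell_0=\infty$. The relative ranks of non-candidates are drawn independently of $\Pi$. Let $\QQ$ be the measure under which the rate of $\Pi$ is changed to $\theta$ on $(a,b]$ and to $e$ on $(b,c]$.

Consider one of these two intervals, with length $d>0$ and rate $\rho$. It contains exactly $q=\lfloor\rho d\rfloor$ points with probability at least a constant times $k^{-1/2}$. Given this, the $q+1$ spacings are exchangeable. By the usual cyclic shift argument, with probability at least $1/(q+1)$ the $t$th point from the right end lies at distance at least $td/(q+1)$ from that end, for every $t$. In that case at most $\rho x+1$ points lie within distance $x$ of the right end, for every $x\le d$.

Let $G$ be the event that all this happens in both intervals, that no cell contains two points of $\Pi\cap(a,c]$, and that there is no candidate in $B$. The cells meeting $(a,c]$ have $n\ge e^{k/2}$ and length at most $2/n$. So the last two conditions fail with $\QQ$-probability $O(e^{-k/2})+O(k^{-4})$, and $\QQ(G)$ is at least a constant times $k^{-3}$. On $G$ we have $R[x,x')\ge\Pi(x,x']-1$ for $a\le x\le x'\le c$, so the path is regular.

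By \eqref{theta}, $\theta\log\theta-\theta+1=m+1$. Therefore, on $G$ and for $a\le\ell\le c$, the likelihood ratio $d\PP/d\QQ$ of the process restricted to $(\ell,\infty)$ is at least
\[
(e\theta)^{-1}\exp\{-(c-\ell)-m(b-\ell)^+\}.
\]
If an event $A_n$ depends on $\Pi$ only through $(\ell_n,\infty)$, then $\PP(A_n)$ is at least this bound, taken at $\ell=\ell_n$, times $\QQ(A_n\cap G)$. Summation over $n$ gives the following.

\begin{lemma}\label{tilt}
For $a\le\ell_n<c$, let $A_n$ be an event determined by the relative ranks up to time $n$ and by independent randomization. If almost every regular path belongs to some $A_n$, then
\[
\sum_n\PP(A_n)\,e^{-\ell_n-m\min\{\ell_n,b\}}\gtrsim e^{-c-mb}.
\]
\end{lemma}

\subsection{Thresholds of the seniors.}
For the seniors, $Z_n=n/N$ at a candidate, and $\Delta_i(n)$ is deterministic and nonincreasing in $n$. Let $n_i$ be the least $n\ge1$ with $n/N\ge\Delta_i(n)$, and put $n_0=N$. By \eqref{median}, $\Delta_i(0)=\Delta_i(n_i-1)$ and
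\begin{equation}\label{ni}
(n_i-1)/N\le\Delta_i(0)\le n_i/N ,
\end{equation}
as in \cite{KL}. Let $F_i=1-V_i(0)$ be the probability of loss for $i$ uninformed players alone.

The policy of taking the first $i$ candidates of depth less than $i/e$ fails only if $\ell_T\ge i/e$ or $R[0,i/e)\ge i+1$. By \eqref{mgf} with $z=e$, we get $F_i\le2e^{-i/e}$ for every $i$. For $i\le k$, apply Lemma~\ref{tilt} with $a=b=0$, $c=(i+4)/e$ and $B=\emptyset$. Let $A_n$ be the event that $n$ is a candidate refused by these players. A regular path has at least $i+1$ candidates of depth less than $c$, so
\[
F_i\ge\sum_n\PP(A_n)\,n/N\gtrsim e^{-i/e}.
\]
Now $\Delta_i(0)\le F_{i-1}$. On the other hand, for $q=\lceil C\log k\rceil$ with $C$ large, monotonicity in $i$ gives $q\Delta_i(0)\ge F_i-F_{i+q}\ge F_i/2$. Together with \eqref{ni} this locates the thresholds.

\begin{lemma}\label{seniors}
There is $D=O(\log k)$ such that $|\ell_{n_i}-i/e|\le D$ for $0\le i\le k$. When $i$ seniors are active, they refuse candidates before time $n_i$ and take candidates after it. Moreover, $\log(1/F_k)=k/e+O(\log k)$.
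\end{lemma}

Let $i(n)$ be the number of seniors active when object $n$ arrives. If $i(n)<j$, their last acceptance took place no earlier than $n_{i(n)+1}$. Hence
\begin{align}
i(n)&\ge\min\{j,e\ell_n\}-eD-1&&\text{for every }n,\label{S1}\\
i(n)&\le e\ell_n+eD&&\text{if no senior takes the candidate }n.\label{S2}
\end{align}

\subsection{Thresholds of the insiders.}
Suppose that candidate $n$ reaches $r\ge1$ active insiders while $i$ seniors are active. Now $Z_n=e^{-y_n(1-n/N)}$, and $\Delta_r$ refers to the block of insiders.

\emph{An upper bound on $\Delta_r(n)$.} Let $y_n\le mk$. By \eqref{up}, it suffices to bound the probability that $r$ further candidates pass the seniors. Suppose that the $r$th of them comes after exactly $q$ further acceptances by seniors, where $0\le q\le i$. Then there are at least $q+r$ candidates in $(n,n_{i-q}]$. They are the records among the $M$ objects of this period that exceed $X_n$. The variable $M$ is binomial, with mean
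\[
\mu\le y_n\,n_{i-q}/N\lesssim e^{-(i-q)/e},\qquad \mu\le mk .
\]
The number $R$ of records among $M$ objects satisfies
\begin{equation}\label{records}
\EE[z^R\mid M]=\prod_{t=1}^M\Big(1+\frac{z-1}t\Big)\le(M+1)^{z-1},\qquad z\ge2.
\end{equation}
Take $z=2^m$. Since $\one_{\{M\ge r\}}\le\binom Mr$,
\[
\PP(R\ge q+r)\le z^{-q}\,\EE\Big[\binom Mr(M+1)^{z-1}\Big]\le z^{-q}\mu^r\,\EE(M+r+1)^{z-1}\lesssim e^{-ri/e}.
\]
The last step uses $z\ge e^{r/e}$. Summing over $q$ gives $\Delta_r(n)\lesssim e^{-ri/e}$. As $Z_n\ge e^{-y_n}$, this yields part (a) of the lemma below.

\emph{Lower bounds on $\Delta_r(n)$.} Let $y_n>1$. Call an object \emph{excellent} if its score is at most $1$. This has probability $p=1-e^{-1/N}\ge1/(2N)$. For $t\le w\le N-n$, the probability that exactly $t$ of the next $w$ objects are excellent, and that they come in increasing order of value, is at least
\begin{equation}\label{excellent}
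\binom wt\frac{p^t(1-p)^N}{t!}\ge e^{-1}\Big(\frac w{2Nt^2}\Big)^t .
\end{equation}
All these objects are candidates, and each one that reaches the insiders has reward at least $e^{-1}$.

If $n\le N/2$, take $t=i+m$ and $w=\lfloor N/2\rfloor$. Whatever the seniors do, at least $m$ of these objects reach the insiders. So \eqref{low} gives $\Delta_r(n)\ge e^{-2}(5t^2)^{-t}\ge k^{-3t}$, while $Z_n\le e^{-y_n/2}$. This yields part (b).

If $n\le(1-k^{-5})n_i$, take $t=m$ and $w=n_i-1-n$. By Lemma~\ref{seniors}, $w\gtrsim Ne^{-i/e}$, and the seniors refuse all candidates in this window. So $\Delta_r(n)\gtrsim e^{-mi/e}$. If also $n\le N/k$, then $Z_n\le e^{-y_n(1-1/k)}$. Since $i\le k$, this yields part (c).

\begin{lemma}\label{insiders}
There is a constant $C_1$ such that, almost surely, when candidate $n$ reaches $r\ge1$ active insiders while $i$ seniors are active, the insiders
\begin{itemize}
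\item[(a)] take it if $y_n<ri/e-C_1\log k$;
\item[(b)] refuse it if $n\le N/2$ and $y_n>6(i+m)\log k$, in particular if $n\le N/2$ and $y_n>k^2$;
\item[(c)] refuse it if $n\le\min\{N/k,(1-k^{-5})n_i\}$ and $y_n>mi/e+C_1\log k$.
\end{itemize}
\end{lemma}

\section{Probability of loss.}
Put
\[
L=\frac je,\qquad s=\min\Big\{L,\frac f{\theta-e}\Big\},\qquad \lambda=L+\frac{f-(\theta-e)s}e .
\]
Then $s\le L\le\lambda\le k/e$, and either $s=L$ or $\lambda=L$. Moreover,
\begin{equation}\label{ident}
k=e(\lambda-s)+\theta s,\qquad \Phi=\lambda+ms .
\end{equation}

\subsection{The upper bound.}
By Lemma~\ref{block}, $F$ is at most the loss under any joint policy of the juniors. Consider the following one. At depths at least $\lambda$ they refuse everything. At depths in $[s,\lambda)$ they accept until $\lfloor e\lambda-j\rfloor$ of them have been used. At depths below $s$ they accept as long as they can. At least $(\theta-e)s$ juniors are left for the last period.

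Condition on $T=n$ and write $\ell=\ell_n$. The relative ranks before time $n$ keep their distribution. They are independent of $X_n$ and of the unordered set of earlier values.

\emph{Case $\ell<s$.} Let $U=R[s,\lambda)$, and let $U'$ be the number of candidates before $n$ of depth less than $s$. A loss requires that object $n$ passes the seniors and that all juniors have been used. By \eqref{S1}, at least $j-O(\log k)$ seniors are active when the depth falls below $\lambda$, and at least $es-O(\log k)$ when it falls below $s$. By \eqref{S2}, at most $e\ell+O(\log k)$ remain at time $n$. Counting the acceptances, we obtain
\[
U+U'\ge k-e\ell-O(\log k),\qquad U'\ge\theta s-e\ell-O(\log k).
\]
Apply Markov's inequality to $e^{U+U'}(\theta/e)^{U'}=e^U\theta^{U'}$ and use \eqref{mgf}. Up to $O(\log k)$, the logarithm of the conditional probability of loss is at most
\[
(e-1)(\lambda-s)+(\theta-1)(s-\ell)-(k-e\ell)-(\theta s-e\ell)\log(\theta/e).
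\]
By \eqref{theta} and \eqref{ident}, this equals $-\Phi+\ell(1-\theta+e\log\theta)$, which is at most $-\Phi+\ell$.

\emph{Case $\ell\ge s$.} If $\ell<\lambda$, a loss requires that the juniors have used their quota. It also requires that the seniors have taken at least $j-e\ell-O(\log k)$ candidates of depth less than $\lambda$. So there are at least $e(\lambda-\ell)-O(\log k)$ such candidates before $n$. By \eqref{mgf} with $z=e$, this condition on the ranks has probability $\lesssim e^{-(\lambda-\ell)}$.

A loss also imposes a condition on the values. Assume $s\ge1$, so that $n\le N/2$. Suppose that $q$ insiders have left before time $n$. By Lemma~\ref{insiders}(b), at least $q$ earlier objects have score at most $k^2$. By Lemma~\ref{insiders}(a) and \eqref{S1}, $y_n\ge(m-q)s-O(\log k)$; this is trivial if $q=m$. The probability that these two conditions hold for some $q$ is
\[
\lesssim\sum_{q=0}^m(k^2n/N)^q\,e^{-(m-q)s}\lesssim e^{-ms}.
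\]
If $s<1$, we simply use $1\lesssim e^{-ms}$. The conditions on ranks and on values are independent. Hence the conditional probability of loss is $\lesssim e^{-(\lambda-\ell)^+-ms}$.

In both cases the bound is $\lesssim e^{-\Phi+\min\{\ell,\lambda\}}$. Averaging over $n$ gives
\begin{equation}\label{upper}
F\lesssim e^{-\Phi}\,\frac1N\sum_{n=1}^N\min\{N/n,e^\lambda\}\le(2+\lambda)e^{-\Phi}\lesssim e^{-\Phi}.
\end{equation}

\subsection{The lower bound.}
Fix an equilibrium. In the \emph{shadow play} the uninformed players follow their equilibrium strategies and the insiders always refuse. This play is determined by the relative ranks and the private randomization. Choose $H=O(\log k)$ so that $(\theta-e)H>3\theta\log k+eD+5$. We use Lemma~\ref{tilt} with
\[
a=3\log k,\quad b=s+H,\quad c=\lambda+H,\quad B=\bigcup_{i=1}^k\{n:(1-k^{-5})n_i<n\le n_i\}.
\]
By Lemma~\ref{seniors}, all $n_i$ exceed $e^{k/2}$, so $\sum_{n\in B}1/n=O(k^{-4})$.

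Let $I=[a,c)$ if $s=L$, and $I=[a,b)$ if $s<L$. For $n\notin B$ with $\ell_n\in I$, let $A_n$ be the event that $n$ is a candidate which nobody takes in the shadow play. For other $n$, let $A_n$ be empty.

\emph{Almost every regular path belongs to some $A_n$.} If $s=L$, then \eqref{regular} and \eqref{ident} give
\[
R[a,c)\ge k+\theta(H-a)-5>k,
\]
and there are only $k$ uninformed players.

Now let $s<L$, so that $\lambda=L$ and $f=(\theta-e)s$. We show that at most $eb+eD+3$ seniors are active when the depth falls below $b$. If they take all candidates with depth in $[b,c)$, at most $j-e(c-b)+3=es+3$ of them remain. Otherwise let $x$ be the depth of the last such candidate that passes them. At that moment at most $ex+eD$ seniors are active, by \eqref{S2}. They then take $R[b,x)\ge e(x-b)-3$ candidates, which gives the bound. By the choice of $H$,
\[
R[a,b)\ge\theta(b-a)-2>(eb+eD+3)+f .
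\]
So some candidate with depth in $[a,b)$ is not taken.

\emph{From the shadow play to the real play.} On $A_n$ we have $n\le N/k^3$ and $n\le(1-k^{-5})n_{i(n)}$. By \eqref{S2} and the definition of $I$, we also have $i(n)/e\le\min\{\ell_n,b\}+D$. Put
\[
u_n=m\min\{\ell_n,b\}+mD+C_1\log k .
\]
Let $A_n'$ be the event that $T\le n$, that $y_T>u_n$, and that all other objects up to time $n$ have score above $k^2$. It depends on $X_1,\dots,X_n$ only through their unordered set, so it is independent of $A_n$. Moreover,
\[
\PP(A'_n)\ge\frac nN\,e^{-u_n}e^{-k^2n/N}\gtrsim e^{-\ell_n-m\min\{\ell_n,b\}} .
\]
On $A_n\cap A_n'$ we have $T=n$. By Lemma~\ref{insiders}(b), the insiders refuse all earlier candidates that reach them. By Lemma~\ref{insiders}(c), they refuse object $n$. The real play thus agrees with the shadow play up to time $n$, and the best object is lost. These events are disjoint, so Lemma~\ref{tilt} gives
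\[
F\ge\sum_n\PP(A_n)\PP(A_n')\gtrsim e^{-c-mb}\gtrsim e^{-\Phi}.
\]
Together with \eqref{upper}, this proves the main result.

\begin{theorem}\label{main}
Fix $m\ge1$. There are constants $C$ and $k_0$ with the following property. Let the queue consist of $j$ uninformed, $m$ informed and $f$ uninformed players, in this order, with $k=j+f\ge k_0$ and $N\ge e^k$. Then, in every Nash equilibrium of the game defined by rules 1--4,
\[
k^{-C}e^{-\Phi}\le F\le k^Ce^{-\Phi},
\]
where $\Phi$ is given by \eqref{theta} and \eqref{Phi}.
\end{theorem}

\subsection{The best place.}
Since $m=\theta\log(\theta/e)\ge\theta-e$, the coefficient $m+1-\theta/e$ is positive. For fixed $k$, therefore, $\Phi$ increases linearly in $j$ up to $j=ek/\theta$ and then decreases linearly. Its peak is $(m+1)k/\theta$. Equation \eqref{theta} says that $\log(\theta/e)=m/\theta=W(m/e)$, where $W(x)e^{W(x)}=x$.

\begin{corollary}\label{best}
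Under the assumptions of Theorem~\ref{main}, select any equilibrium for each $j\in\{0,\dots,k\}$. Every $j$ that minimizes $F$ satisfies
\[
j=e^{-W(m/e)}k+O(\log k),\qquad \log(1/F)=\Big(1+\frac1m\Big)W(m/e)\,k+O(\log k).
\]
For $j=0$ and for $j=k$ we have $\log(1/F)=k/e+O(\log k)$, as in the game without insiders.
\end{corollary}

\section{The game with published values.}
In this section $m=1$ and $N\ge e^{3k}$. We add one rule: $X_n$ is announced to everybody after all decisions on object $n$. The insider's only advantage is now that he knows the current value. Lemma~\ref{block} still applies. So does Lemma~\ref{insiders}(b), whose proof did not use the behaviour of the seniors.

The \emph{level} of object $n$ is $\log(N(1-X_n))$, which is at most $\log y_n$. Let $h_n$ be the smallest level before time $n$, with $h_1=\log N$. Extend the sequence of objects to infinity. Then the values $h_n$ at successive candidates decrease by independent standard exponential steps, so they form a Poisson process of rate one below $\log N$.

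We also use a tail bound for the number $R$ of records among a binomial number $M$ of objects with mean $\mu$. A Chernoff bound for $M$ and a union bound over $q$-tuples of records give
\begin{equation}\label{tail}
\PP(R\ge q)\le e^{-\nu}+\frac{(1+\log\nu)^q}{q!},\qquad \nu\ge\max\{1,e^2\mu\}.
\end{equation}

\subsection{Shift of the thresholds.}
Consider a candidate $n$ offered to $i\ge1$ seniors. Let $M$ be the number of objects in $(n,N]$ with level below $h_n$. The seniors' reward is $Z_n=\EE[1/(M+1)\mid\G_n]$. It is at least $1/(1+e^{h_n})$, and for $n\le N/2$ it is at most $2e^{-h_n}$. By \eqref{up} and \eqref{records} with $z=2$, we have $\Delta_i(n)\le2^{-i}(1+e^{h_n})$. A refusal therefore implies $2^i\le(1+e^{h_n})^2$. Thus
\begin{equation}\label{D1}
\text{a candidate passes the seniors only if } i\le3h_n^++2 .
\end{equation}

Now let $n\le N/2$ and $h_n\ge2i+4$. By Chebyshev's inequality, with probability at least $5/9$ there are at least $i$ later candidates $n'$ with $h_{n'}\in(2,2i+4)$. They all arrive by time $N$ if some object in $(n,N]$ has level at most $2$. The latter event fails with probability at most $e^{-e^2/2}<1/18$. So \eqref{low} gives
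\begin{equation}\label{D0}
\Delta_i(n)\ge\tfrac12e^{-2i-5}.
\end{equation}
Comparing this with $Z_n$, we see that
\begin{equation}\label{D2}
\text{the seniors refuse if } n\le N/2\text{ and }h_n\ge2i+7 .
\end{equation}
Inequality \eqref{D0} at $n=1$ also shows that $k$ uninformed players alone have a probability of loss of at least $\Delta_{k+1}(0)\ge e^{-2k-8}$.

Next suppose that candidate $n$ reaches the insider while $i\ge k/\log k$ seniors are active, and that $y_n\le\frac12i\log k$. From then on $h_{n'}\le2\log k$. By \eqref{D1}, another candidate can reach him only after $i-6\log k-2$ further candidates. By \eqref{up} and \eqref{tail} with $\nu=k^3$, his continuation payoff is at most $k^{-(1-o(1))i}$. His reward for accepting is at least $k^{-i/2}$. Hence
\begin{equation}\label{D3}
\text{the insider accepts if } i\ge k/\log k\text{ and }y_n\le\tfrac12i\log k .
\end{equation}

\subsection{Probability of loss.}
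\emph{The upper bound.} Assume $j\ge k/\sqrt{\log k}$ and put $v=6k\log\log k/\log k$. Let the juniors accept exactly when $h_n\le v$. A loss with $h_T\le v$ requires at least $f$ candidates of level at most $v$. By \eqref{tail}, and since $k^f/f!\le e^k$, this has probability at most
\[
\exp(-e^{v+2})+\frac{(v+3)^f}{f!}\le\exp\{-f\log\log k+O(k\log\log\log k)\}.
\]
Now consider a loss with $h_T>v$. Except with probability at most $\exp(-e^v/3)$, some object up to time $N/2$ has level at most $v$, and then $T\le N/2$. All earlier objects have score above $e^v>k^2$, so the insider is still active. By \eqref{D2}, at least $\min\{j,(v-9)/2\}\ge v/3$ seniors are active. By \eqref{D3}, a loss then requires $y_T>\frac16v\log k=k\log\log k$. This has probability $e^{-k\log\log k}$.

\emph{The lower bound.} Let $j$ be arbitrary, and now put $v=k/\log k$ and $q=f+\lceil7v\rceil$. Divide $(2v,2v+k]$ into $k$ unit intervals. Let $G$ be the event that the Poisson process of the values $h_n$ at candidates has exactly three points in each of these intervals and exactly $q$ points in $(v,2v]$. Then
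\[
\PP(G)=(6e)^{-k}e^{-v}v^q/q!\ge\exp\{-f\log\log k-O(k)\}.
\]
All candidates with $h_n>v$ arrive by time $N/2$, except with probability at most $\exp(-e^v/3)\le\PP(G)/2$. We remove this exceptional event from $G$.

On $G$, some of the $3k$ candidates with $h_n\in(2v,2v+k]$ passes the seniors. Let $x$ be the value of $h_n$ at the last one that does. By \eqref{D1}, at most $3x+2$ seniors are then active. They take at least $3(x-2v-1)$ further candidates in this range, so at most $6v+5$ of them remain. Since $q>f+6v+5$, some candidate $n\le N/2$ with $h_n\in(v,2v]$ is taken by nobody in the shadow play.

Let $\sigma$ be the first such $n$, so that $\PP(\sigma<\infty)\ge\PP(G)$. The event $\{\sigma=n\}$ is determined by $X_1,\dots,X_{n-1}$, by the fact that $n$ is a candidate, and by the randomization. Given these, $N(1-X_n)$ is uniform on $(0,e^{h_n})$. Put $u=6(6v+3)\log k=O(k)$. With conditional probability at least $e^{-2v}e^{-2(u+1)}=e^{-O(k)}$, we have $N(1-X_n)\in(u,u+1)$ and $T=n$.

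In that case all earlier scores exceed $e^v>k^2$, and $y_n>u$. By \eqref{D1}, at most $6v+2$ seniors are active. So by Lemma~\ref{insiders}(b) the insider refuses every offer up to and including time $n$. The shadow play is the real one, and the best object is lost.

\begin{theorem}\label{publ}
Let $m=1$, let $k$ be large and $N\ge e^{3k}$, and let each value be published after the decisions on it. In every Nash equilibrium,
\[
\log(1/F)\le f\log\log k+O(k).
\]
If $j\ge k/\sqrt{\log k}$, then also
\[
\log(1/F)\ge f\log\log k-O(k\log\log\log k).
\]
In particular, the best place for the insider gives $\log(1/F)=(1+o(1))k\log\log k$. Without the insider, $F\ge e^{-2k-8}$ even though the values are published.
\end{theorem}

For comparison, suppose that the players cooperate and nothing is published. An insider at the head of the queue can take the first object with score at most $k\log k$, and the others can take the next $k$ candidates. This is a single-threshold rule of the kind used in \cite{GM,HHL}. By \eqref{tail}, its probability of loss is at most $\exp(-(1-o(1))k\log k)$. The slower rates in Theorems~\ref{main} and~\ref{publ} are therefore caused by the players' incentives.

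\section{Numerical example.}
Return to the game without publication. For one insider standing behind the fraction $\alpha=j/k$ of the uninformed players, \eqref{Phi} reads
\[
\Phi/k\approx0.3679+\min\{0.2498\,\alpha,\ 0.7778\,(1-\alpha)\}.
\]
The rate is $0.430$ at $\alpha=0.25$, $0.493$ at $\alpha=0.5$, $0.557$ at the best place, and $0.446$ at $\alpha=0.9$. Table~\ref{tab} evaluates Corollary~\ref{best}. A larger group of insiders should stand closer to the head of the queue.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|c|}
\hline
number of insiders $m$ & 1 & 2 & 3 & 5 & 10\\ \hline
$\theta$ & 3.591 & 4.319 & 4.971 & 6.138 & 8.644\\
best fraction ahead, $e/\theta$ & 0.757 & 0.629 & 0.547 & 0.443 & 0.314\\
best rate, $(m+1)/\theta$ & 0.557 & 0.695 & 0.805 & 0.977 & 1.273\\ \hline
\end{tabular}
\caption{The best place for $m$ insiders standing together, as $k\to\infty$.}\label{tab}
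\end{table}

\section{Conclusion.}
In a long priority queue facing sufficiently many objects, one informed player changes the exponential rate at which the best object is lost, provided that he stands away from both ends. He is most useful about three quarters of the way down. The gain in the exponent comes from the players who see his refusals. Publication of past values alone leaves the loss exponential, but publication together with a well placed insider makes it superexponentially small.

Our proofs use the facts that the insiders stand together and that nobody observes the players behind him. We do not know whether separating several insiders can improve on Corollary~\ref{best}. The corresponding rates when all acceptances are public, or when priority is random as in \cite{SS}, also remain open.

\end{document}
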